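# Sharp conditions for exact penalization in the piecewise constant level set method for parameter identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the augmented Lagrangian method of Agnelli, De Cezaro and Leitão (2018 *Inverse Problems* **34** 125003) for ill-posed equations with two-valued solutions, in dimension $d\ge2$. The constraint $\phi(\phi-1)=0$ on the level set function is penalized in $L_q$, $2\le q<\infty$, the original choice being $q=2$. Their main theorem asserts that an exact penalty representation exists whenever the forward operator is continuous. We show that continuity is not enough, and we determine what is.

Exactness holds for all Hilbert space valued operators of Hölder–Lipschitz order $s$ on $L_p$ if and only if $s\ge1$, $p<sq$ and $p\le\kappa q$. Here $\kappa=2$ if $\phi$ is confined to $[0,1]$, and $\kappa=1$ if it may range over a neighbourhood of $[0,1]$. Under these conditions every multiplier is exact, and the pair of distinct level values may be unknown within a compact set. If also $p<2q$, the penalty threshold tends to zero with the noise level and the regularization parameter.

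For merely continuous operators and $p\le 2q$, we prove convergence and stability without exactness, under a growth condition on the penalty factor. For diffuse optical tomography on a square, with bounded inputs and $L_2$ data, the Lagrangian is exact as soon as $q^2$ exceeds the contrast.

**Keywords:** ill-posed problems, level set approach, augmented Lagrangian, exact penalty, total variation

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain and $Y$ a real Banach space. We want to recover a function $u$, taking two values $c^1$ and $c^2$, from data $y^\delta$ with

$$F(u)=y,\qquad \|y^\delta-y\|_Y\le\delta. \tag{1}$$

The operator $F:D(F)\subset L_p(\Omega)\to Y$ may be nonlinear. We write $\|\cdot\|_r$ for the norm of $L_r(\Omega)$ and $r'$ for the conjugate exponent.

In the *piecewise constant level set* (PCLS) approach one sets $u=P_c(\phi):=c^1(1-\phi)+c^2\phi$ and requires $\mathcal K(\phi):=\phi(\phi-1)=0$. Regularized solutions are defined by

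$$\min\ \mathcal F_\alpha(\phi,c):=\|F(P_c(\phi))-y^\delta\|_Y^2+\alpha\mathcal R(\phi,c)\quad\text{s.t.}\quad\mathcal K(\phi)=0, \tag{2}$$

where $\mathcal R(\phi,c):=\|\phi\|_4^4+\beta|P_c(\phi)|_{\mathtt{BV}}$. To remove the constraint, one minimizes the sharp Lagrangian

$$\mathcal L_\alpha(\phi,c;\lambda,\mu):=\mathcal F_\alpha(\phi,c)+\langle\lambda,\mathcal K(\phi)\rangle+\mu\|\mathcal K(\phi)\|_q . \tag{3}$$

The question addressed here is when a finite $\mu$ makes the two problems equivalent.

### 1.1. Review on augmented Lagrangian PCLS methods

Sharp Lagrangians were combined with the PCLS approach by De Cezaro, Leitão and Tai [9], who used a different constraint and allowed unknown level values. Agnelli, De Cezaro and Leitão [1] introduced (3) with $q=2$ and known $c$. For $F$ continuous on $L_p$, $p<d/(d-1)$, their theorem 1 asserts that

- (i) some multiplier supports an exact penalty representation;
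- (ii) there is no duality gap.

Their convergence and stability theorems are formulated for the multipliers in (i). Recently, De Cezaro, Hafemann and Leitão [10] applied the same scheme to barcode decoding.

Assertion (ii) is true, but we shall see that (i) is false in this generality. Lower semicontinuity gives, for each $\varepsilon>0$, a penalty factor that closes the gap up to $\varepsilon$. The argument, which is written out in [10, lemma 3], then passes to $\varepsilon=0$. However, the factor may diverge as $\varepsilon\to0$. Our counterexamples concern the setting of [1]; we do not examine the particular models of [9, 10].

### 1.2. Remarks on exact penalties and thresholding

- A sharp Lagrangian has an exact multiplier precisely when the associated penalty function is exact, and then all multipliers are exact [11, proposition 5]. This amounts to calmness of the perturbation function [7, 11]. These results do not decide whether (2) is calm. The usual Lipschitz criterion does not apply, because the total variation is not continuous on any $L_p$.
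- In finite dimensions, exact concave penalties for binary constraints go back to Raghavachari [16]; see [18] for recent work.
- If the data term is affine in $\phi$, the coarea formula shows that thresholding a relaxed minimizer solves the binary problem [6, 8]. A probabilistic reading of this fact is given in [14]. We borrow the idea of averaging over the threshold from these works. Our task is to find the exact range in which (3) controls the error caused by a nonlinear data term.

### 1.3. Main contributions of this article

Let $\kappa=2$ if $\phi$ is confined to $[0,1]$ (the *box case*), and $\kappa=1$ if its allowed range contains $[0,1]$ in its interior (the *free case*). Assume $d\ge2$ and $2\le q<\infty$. Theorem 1 shows that (3) is exact for all Hilbert space valued operators of order $s$ on $L_p$ (definition 2) if and only if

$$s\ge1,\qquad p<sq,\qquad p\le\kappa q. \tag{4}$$

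For the Lagrangian of [1], where $q=2$, the ranges of $p$ are as follows.

| Order of $F$ | Free case | Box case |
|---|---|---|
| $s<1$ | none | none |
| $s=1$ | $p<2$ | $p<2$ |
| $1<s\le2$ | $p\le2$ | $p<2s$ |
| $s>2$ | $p\le2$ | $p\le4$ |

The further results are these.

- Under (4) we bound the penalty threshold uniformly over the data. For Lipschitz operators with $p<q$ and any Banach space $Y$, it is $O(\delta+\sqrt\alpha)$ as $\alpha,\delta\to0$.
- The pair of level values may be unknown within a compact set, a situation excluded in [1].
- For $F$ merely continuous and $p\le2q$, approximate minimizers of (3) converge, along subsequences, to $\mathcal R$-minimizing binary solutions. Besides the usual parameter choice, this requires only $(\mu-\|\lambda\|_{q'})/\alpha\to\infty$ (theorem 6).
- We verify the hypotheses for diffuse optical tomography (DOT), with a restriction on $q$ when the diffusion coefficient is unknown (theorem 7).

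### 1.4. Outline of the paper

Section 2 fixes the setting. Section 3 contains the exactness theorem and the regularization results. The counterexamples are constructed in section 4, and DOT is treated in section 5. Section 6 gives conclusions. A gradient estimate is proved in appendix A.

## 2. The augmented Lagrangian and the PCLS setting

Fix $1\le p<\infty$, $2\le q<\infty$ and a closed interval $I$. In the box case $I=[0,1]$. In the free case $I$ contains $[0,1]$ in its interior, for instance $I=\mathbb R$. Put $D:=\{\phi\in L_p(\Omega):\phi(x)\in I\text{ a.e.}\}$.

**Main assumptions:**

**(A1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz domain.

**(A2)** $\alpha,\beta>0$, and $c$ ranges over a compact set $\mathcal C\subset\{c\in\mathbb R^2:c^1\ne c^2\}$.

**(A3)** $F$ is continuous on $D(F)=\bigcup_{c\in\mathcal C}P_c(D)$ for the $L_p$ topology.

**(A4)** $F(P_{\hat c}(\hat\phi))=y$ for some $\hat c\in\mathcal C$ and some $\hat\phi\in\mathtt{BV}(\Omega)$ with $\mathcal K(\hat\phi)=0$.

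Note that $\mathcal R(\phi,c)=\|\phi\|_4^4+b|\phi|_{\mathtt{BV}}$, where $b:=\beta|c^2-c^1|$ is bounded away from zero. The setting of [1] corresponds to $q=2$, $I=\mathbb R$, $p<d/(d-1)$ and a one-point set $\mathcal C$.

**Definition 1.** A pair $(\phi,c)$ is *admissible* if $\phi\in D\cap L_{2q}(\Omega)\cap\mathtt{BV}(\Omega)$ and $c\in\mathcal C$. It is *binary* if, in addition, $\mathcal K(\phi)=0$. The primal value $M$ is the infimum of $\mathcal F_\alpha$ over binary pairs. For $\lambda\in L_2(\Omega)$ and $\mu\ge0$, the dual function $Q(\lambda,\mu)$ is the infimum of (3) over admissible pairs.

As in [1, 17], $\lambda$ *supports an exact penalty representation* if, for all large $\mu$, we have $Q(\lambda,\mu)=M$ and the minimizers of (3) are precisely the solutions of (2).

Clearly $Q(\lambda,\mu)\le M\le\delta^2+\alpha\mathcal R(\hat\phi,\hat c)$.

**Definition 2.** The operator $F$ has *order $s>0$* if for every bounded set $U\subset D(F)$ there is $L>0$ with the following property. For each $u\in U$ there are $j$-linear maps $A_j(u):L_p(\Omega)^j\to Y$, $1\le j<s$, of norm at most $L$, such that

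$$\Big\|F(v)-F(u)-\sum_{1\le j<s}A_j(u)[v-u,\dots,v-u]\Big\|_Y\le L\|v-u\|_p^s\qquad(v\in U). \tag{5}$$

For $s\le1$ this is Hölder or Lipschitz continuity on bounded sets. An operator with a Lipschitz derivative has order 2, and a bounded linear operator has every order. Order $s$ implies every smaller order.

We shall use the truncation $\bar\phi:=\min\{1,\max\{0,\phi\}\}$. It satisfies $\mathcal R(\bar\phi,c)\le\mathcal R(\phi,c)$ and, pointwise,

$$|\phi-\bar\phi|+|\phi-\bar\phi|^2\le|\mathcal K(\phi)|,\qquad|\mathcal K(\bar\phi)|\le|\mathcal K(\phi)|. \tag{6}$$

Standard facts on $\mathtt{BV}$ (compactness, the coarea formula, and the Poincaré and isoperimetric inequalities) can be found in [3].

## 3. Convergence analysis

### 3.1. Characterization of exact penalty representations

When (4) holds, we fix an exponent $\sigma$ as follows:

- $\sigma=1$ if $p<q$;
- $\sigma$ is any number in $(p/q,\min\{s,2\})$ if $q\le p<2q$;
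- $\sigma=2$ if $p=2q$.

**Theorem 1.**

*(i) Assume (A1)–(A4) and (4). Let $F$ have order $s$, and let $Y$ be a Hilbert space if $p\ge q$. There is a constant $C_*$, independent of $\alpha$, $\delta$ and $y^\delta$, such that with*

$$\bar\mu:=C_*\big[(\alpha+\delta^2)+(\alpha+\delta^2)^{1-\sigma/2}\big] \tag{7}$$

*all admissible pairs and all $(\lambda,\mu)$ satisfy*

$$\mathcal L_\alpha(\phi,c;\lambda,\mu)\ge M+\big(\mu-\bar\mu-\|\lambda\|_{q'}\big)\|\mathcal K(\phi)\|_q. \tag{8}$$

*In particular, every $\lambda\in L_2(\Omega)$ supports an exact penalty representation, valid for all $\mu>\bar\mu+\|\lambda\|_{q'}$.*

*(ii) Assume (A1) and (A2) with a one-point set $\mathcal C$, and suppose that (4) fails. Then there are a Hilbert space $Y$, an operator $F$ of order $s$ and data $y$ satisfying (A3) and (A4), with the following property. Whenever $0<\alpha\le\delta$, there is $y^\delta$ as in (1) such that*

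$$Q(\lambda,\mu)<M\qquad\text{for all }\lambda\in L_2(\Omega),\ \mu\ge0.$$

*If $p>\kappa q$, then $F$ can be chosen linear and compact.*

*(iii) If $p\ge q$ and $Y$ is allowed to be a Banach space, the conclusion of (ii) holds with a bounded linear $F$, whether or not (4) is satisfied.*

Suppose that $p<2q$ in (i). Then $\sigma<2$, so any fixed pair with $\mu>\|\lambda\|_{q'}$ is exact for all sufficiently small $\alpha$ and $\delta$.

Parts (ii) and (iii) are proved in section 4. For (i) we first estimate the thresholding error. We write $\phi^t:=\chi_{\{\phi>t\}}$ for $0<t<1$. The map $t\mapsto\phi^t\in L_p(\Omega)$ is bounded, and it is continuous outside a countable set. Hence the vector-valued integrals below are well defined.

**Lemma 2.** *Let $\phi\in\mathtt{BV}(\Omega)$ with $0\le\phi\le1$, and put $v_t:=\phi^t-\phi$. The following hold, with constants depending only on $|\Omega|$ and the exponents.*

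*(i) $\int_0^1v_t\,dt=0$ and $\int_0^1\mathcal R(\phi^t,c)\,dt\le\mathcal R(\phi,c)+3\|\mathcal K(\phi)\|_1$.*

*(ii) If $\gamma\ge1$ and $p<\gamma q$, then $\int_0^1\|v_t\|_p^\gamma\,dt\le C\|\mathcal K(\phi)\|_q$.*

*(iii) If $p=2q$ and $B$ is a bounded bilinear form on $L_p(\Omega)$, then*

$$\Big|\int_0^1B(v_t,v_t)\,dt\Big|\le C\|B\|\,\|\mathcal K(\phi)\|_q.$$

**Proof.** We have $\int_0^1\phi^t\,dt=\phi$ pointwise. The coarea formula gives $\int_0^1|\phi^t|_{\mathtt{BV}}\,dt=|\phi|_{\mathtt{BV}}$. Moreover $\int_0^1\|\phi^t\|_4^4\,dt=\int_\Omega\phi$ and $\phi-\phi^4\le3\phi(1-\phi)$. This proves (i).

For (ii), replacing $p$ by $\max\{p,\gamma\}$, we may assume that $r:=p/\gamma\in[1,q)$. Put $e:=\min\{\phi,1-\phi\}\le2|\mathcal K(\phi)|$ and $\tau:=\min\{t,1-t\}$. Where $e<\tau$ we have $|v_t|=e$, and elsewhere $|v_t|\le1$. Thus $|v_t|^\gamma\le e+\chi_{\{e\ge\tau\}}$, and

$$\|v_t\|_p^\gamma=\big\||v_t|^\gamma\big\|_r\le\|e\|_r+|\{e\ge\tau\}|^{1/r}.$$

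The first term is at most $C\|e\|_q$. By Chebyshev's inequality, the integral of the second over $t$ is at most

$$2\int_0^\infty\min\big\{|\Omega|,(\|e\|_q/\tau)^q\big\}^{1/r}\,d\tau=\frac{2q}{q-r}\,|\Omega|^{1/r-1/q}\|e\|_q .$$

For (iii) we use the randomization argument of Marcinkiewicz and Zygmund [15]. Let $t_i=i/(n+1)$, let $\epsilon_1,\dots,\epsilon_n$ be independent symmetric signs, and put $w:=n^{-1/2}\sum_i\epsilon_iv_{t_i}$. Then $\mathbb E\,B(w,w)=\frac1n\sum_iB(v_{t_i},v_{t_i})$. Khintchine's inequality states that $\mathbb E|\sum\epsilon_ix_i|^p\le C_p(\sum x_i^2)^{p/2}$ for real $x_i$. Applying it at each point of $\Omega$, we get

$$\Big|\frac1n\sum_iB(v_{t_i},v_{t_i})\Big|\le\|B\|\big(\mathbb E\|w\|_p^p\big)^{2/p}\le C\|B\|\,\Big\|\frac1n\sum_iv_{t_i}^2\Big\|_q .$$

The function $t\mapsto B(v_t,v_t)$ is Riemann integrable. The averages $\frac1n\sum_iv_{t_i}^2$ are bounded by 1 and converge pointwise to $\int_0^1v_t^2\,dt=\phi(1-\phi)$. Letting $n\to\infty$ proves (iii). □

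The next proposition is the central estimate. It uses neither (A4) nor the noise bound.

**Proposition 3.** *Under the hypotheses of theorem 1(i) there is $C_0\ge1$ with the following property. Let $\alpha,m>0$ and $y^\delta\in Y$, and let $(\phi,c)$ be admissible with*

$$E:=\mathcal F_\alpha(\phi,c)+C_0\big(\alpha+m+m^{1-\sigma/2}\big)\|\mathcal K(\phi)\|_q<m. \tag{9}$$

*Then for some $t\in(0,1)$ the pair $(\phi^t,c)$ is binary and $\mathcal F_\alpha(\phi^t,c)\le E$. The constant $C_0$ depends on $F$ only through the constant $L$ of one fixed bounded set.*

**Proof.** Put $N:=\|\mathcal K(\phi)\|_q$. Since $C_0\ge1$, (9) gives $N<1$, and (6) gives $\|\phi-\bar\phi\|_{2q}\le1$. As $p\le2q$, the functions $\phi$, $\bar\phi$ and $\phi^t=\bar\phi^{\,t}$ lie in a fixed bounded subset of $D$. On this set $G:=F\circ P_c$ has order $s$, with constants independent of $c\in\mathcal C$. We define

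$$h(z):=\min\{m,\|z-y^\delta\|_Y^2\},\qquad v_t:=\phi^t-\bar\phi,\qquad\Delta_t:=G(\phi^t)-G(\bar\phi).$$

The function $h$ is Lipschitz on $Y$ with constant $2\sqrt m$. Lemma 2 will be applied to $\bar\phi$, for which $\|\mathcal K(\bar\phi)\|_q\le N$.

*Step 1: truncation.* In the box case $\bar\phi=\phi$. In the free case $p\le q$, so (6) gives $\|\phi-\bar\phi\|_p\le CN$. Since $G$ is Lipschitz, in both cases

$$h(G(\bar\phi))\le h(G(\phi))+C\sqrt m\,N. \tag{10}$$

*Step 2: the effect of thresholding on the data.* We claim that

$$\int_0^1\|\Delta_t\|_Y^\sigma\,dt\le CN,\qquad\Big\|\int_0^1\Delta_t\,dt\Big\|_Y\le CN. \tag{11}$$

Suppose first that $p<2q$, so that $p<\sigma q$. The first bound follows from $\|\Delta_t\|_Y\le C\|v_t\|_p$ and lemma 2(ii). If $\sigma=1$, it implies the second. If $\sigma>1$, the expansion of order $\sigma$ at $\bar\phi$ gives $\|\Delta_t-A_1v_t\|_Y\le C\|v_t\|_p^\sigma$. The linear term integrates to zero, and lemma 2(ii) gives the second bound.

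Now suppose that $p=2q$. Then $s>2$ by (4), and we may assume $s\le3$. The expansion at $\bar\phi$ reads

$$\Delta_t=A_1v_t+A_2[v_t,v_t]+R_t,\qquad\|R_t\|_Y\le C\|v_t\|_p^s .$$

For a unit vector $z\in Y$, apply lemma 2(iii) to the form $\langle z,A_2[\cdot,\cdot]\rangle_Y$, and lemma 2(ii) with $\gamma=s$ to the remainder. Taking the supremum over $z$ gives the second bound in (11). Furthermore,

$$\|\Delta_t\|_Y^2\le2\|A_1v_t\|_Y^2+C\|v_t\|_p^4 .$$

The first bound now follows from lemma 2(iii) for the form $\langle A_1\cdot,A_1\cdot\rangle_Y$ and lemma 2(ii) with $\gamma=4$.

*Step 3: the effect on the misfit.* We claim that

$$\int_0^1h(G(\phi^t))\,dt\le h(G(\bar\phi))+C\big(\sqrt m+m^{1-\sigma/2}\big)N. \tag{12}$$

For $\sigma=1$ this follows from (11) and the Lipschitz bound for $h$. For $\sigma>1$ the space $Y$ is a Hilbert space. Put $z:=G(\bar\phi)-y^\delta$. If $\|z\|_Y^2\ge m$, then $h(G(\bar\phi))=m$ and (12) is trivial. Otherwise, expanding the square and using the Lipschitz bound give the two estimates in

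$$h(G(\phi^t))-h(G(\bar\phi))-2\langle z,\Delta_t\rangle_Y\le\min\big\{\|\Delta_t\|_Y^2,\ 4\sqrt m\,\|\Delta_t\|_Y\big\}.$$

The minimum is at most $(4\sqrt m)^{2-\sigma}\|\Delta_t\|_Y^\sigma$. Integrating, and using (11) and $\|z\|_Y<\sqrt m$, we obtain (12).

*Step 4: choice of the level.* Note that $\sqrt m\le m+m^{1-\sigma/2}$. If $C_0$ is large enough, then (10), (12) and lemma 2(i) yield

$$\int_0^1\big[h(G(\phi^t))+\alpha\mathcal R(\phi^t,c)\big]\,dt\le E.$$

For some $t$ the integrand is at most $E$. For this $t$ we have $\phi^t\in\mathtt{BV}(\Omega)$ and $h(G(\phi^t))<m$. The integrand therefore equals $\mathcal F_\alpha(\phi^t,c)$. □

**Proof of theorem 1(i).** Take $m:=(1+\mathcal R(\hat\phi,\hat c))(\alpha+\delta^2)$, so that $m\ge M+\alpha$. Choose $C_*$, independently of $\alpha$ and $\delta$, such that $\bar\mu\ge C_0(\alpha+m+m^{1-\sigma/2})$.

If an admissible pair had $E<M$, proposition 3 would produce a binary pair with $\mathcal F_\alpha<M$, which is impossible. Hence $\mathcal F_\alpha(\phi,c)+\bar\mu\|\mathcal K(\phi)\|_q\ge M$, and (8) follows from Hölder's inequality.

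For $\mu>\bar\mu+\|\lambda\|_{q'}$, (8) shows that $\mathcal L_\alpha>M$ at every non-binary pair. At binary pairs $\mathcal L_\alpha=\mathcal F_\alpha$. So the two problems have the same value and the same minimizers. □

**Remark 1.** The proof also covers inexact minimization, as used in the algorithm of [1, section 4]. Let $\mu\ge\bar\mu+\|\lambda\|_{q'}$ and $0\le\varepsilon<\alpha$. If $(\phi,c)$ minimizes (3) up to $\varepsilon$, then $E\le M+\varepsilon<m$. Hence one of the level sets of $\phi$ solves (2) up to the same $\varepsilon$.

### 3.2. Convergence and stability without exactness

In this subsection only (A1)–(A4) are assumed, so exact multipliers need not exist. The proofs follow the classical compactness scheme for Tikhonov regularization [12].

**Lemma 4.** *Let $(\phi_k,c_k)$ be admissible, with $\mathcal R(\phi_k,c_k)$ bounded and $\|\mathcal K(\phi_k)\|_q\to0$. Then a subsequence converges in $L_{2q}(\Omega)\times\mathbb R^2$ to a binary pair $(\phi,c)$, and $\mathcal R(\phi,c)\le\liminf\mathcal R(\phi_k,c_k)$ along it.*

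**Proof.** The functions $\bar\phi_k$ are bounded in $\mathtt{BV}(\Omega)$ and in $L_\infty(\Omega)$. Along a subsequence, $c_k\to c$ and $\bar\phi_k\to\phi$ in every $L_r$, $r<\infty$. By (6), $\phi_k-\bar\phi_k\to0$ in $L_{2q}$ and $\mathcal K(\phi)=0$. The last assertion follows from the lower semicontinuity of the total variation. □

**Theorem 5.** *Let $p\le2q$. Then (2) has a solution and $\sup_{\lambda,\mu}Q(\lambda,\mu)=M$.*

**Proof.** Choose admissible pairs with $\mathcal L_\alpha(\phi_k,c_k;0,k)\le Q(0,k)+1/k\le M+1$. Lemma 4 applies. By (A3), its binary limit satisfies

$$M\le\mathcal F_\alpha(\phi,c)\le\liminf\mathcal F_\alpha(\phi_k,c_k)\le\sup Q\le M. \qquad\square$$

This recovers [1, theorem 1(ii)], which was deduced there from exactness. We call a binary pair with $F(P_c(\phi))=y$ a *binary solution*.

**Theorem 6 (Convergence and stability).** *Let $p\le2q$, let $\delta_k,\varepsilon_k\ge0$ and $\|y^{\delta_k}-y\|_Y\le\delta_k$, and suppose that*

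$$\alpha_k\to0,\qquad\frac{\delta_k^2+\varepsilon_k}{\alpha_k}\to0,\qquad\frac{\mu_k-\|\lambda_k\|_{q'}}{\alpha_k}\to\infty. \tag{13}$$

*Let $(\phi_k,c_k)$ minimize $\mathcal L_{\alpha_k}(\cdot\,;\lambda_k,\mu_k)$, with data $y^{\delta_k}$, up to $\varepsilon_k$. Then every subsequence has a further subsequence along which*

$$\|\phi_k-\phi\|_{2q}\to0,\qquad|\phi_k|_{\mathtt{BV}}\to|\phi|_{\mathtt{BV}},\qquad c_k\to c,$$

*where $(\phi,c)$ minimizes $\mathcal R$ among all binary solutions. If all the pairs $(\phi_k,c_k)$ are binary, the third condition in (13) can be omitted.*

**Proof.** Put $\nu_k:=\mu_k-\|\lambda_k\|_{q'}$. Comparison with any binary solution $(\psi,\tilde c)$ gives

$$\|F(P_{c_k}(\phi_k))-y^{\delta_k}\|_Y^2+\alpha_k\mathcal R(\phi_k,c_k)+\nu_k\|\mathcal K(\phi_k)\|_q\le\delta_k^2+\varepsilon_k+\alpha_k\mathcal R(\psi,\tilde c).$$

Hence the residuals tend to zero, $\|\mathcal K(\phi_k)\|_q\to0$, and $\limsup\mathcal R(\phi_k,c_k)\le\mathcal R(\psi,\tilde c)$.

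By lemma 4 and (A3), each subsequence has a further subsequence converging to a binary solution $(\phi,c)$. It satisfies $\mathcal R(\phi,c)\le\mathcal R(\psi,\tilde c)$ for every binary solution $(\psi,\tilde c)$. The choice $(\psi,\tilde c)=(\phi,c)$ shows that $\mathcal R(\phi_k,c_k)\to\mathcal R(\phi,c)$. Since $\|\phi_k\|_4\to\|\phi\|_4$ and $c_k\to c$, the total variations converge. □

**Remark 2.** The third condition in (13) cannot be replaced by $\lambda_k=0$, $\mu_k=\Lambda\alpha_k$ with a constant $\Lambda$ independent of $y$. Take a known $c$, $F(P_c(\phi))=\int_\Omega\phi$ and exact data $y=\tau|\Omega|$, $0<\tau<1/2$. Comparison with the constant function $\tau$ gives $\limsup\mathcal R(\phi_k,c)\le C(1+\Lambda)\tau$. By the relative isoperimetric inequality, every binary solution has $\mathcal R\ge C^{-1}\tau^{(d-1)/d}$. For small $\tau$, no $L_1$ limit point of $\phi_k$ is therefore a binary solution.

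## 4. Counterexamples

We now prove parts (ii) and (iii) of theorem 1. Since $c$ is fixed, we drop it from the notation and specify $G=F\circ P_c$. If $G$ is affine, so is $F$, and subtracting a constant from $F$ and from the data makes $F$ linear. We write $J(\phi):=\|G(\phi)-y^\delta\|_Y^2$.

In each example $y=G(\hat\phi)=0$, and we find admissible non-binary functions $\phi_n$ with

$$\frac{M-\mathcal F_\alpha(\phi_n)}{\|\mathcal K(\phi_n)\|_q}\to\infty. \tag{14}$$

This suffices, because for any $(\lambda,\mu)$ and large $n$,

$$Q(\lambda,\mu)\le\mathcal F_\alpha(\phi_n)+(\mu+\|\lambda\|_{q'})\|\mathcal K(\phi_n)\|_q<M.$$

The four subsections cover every way in which (4) can fail, since $s>2$ and $p\ge sq$ imply $p>2q$.

### 4.1. The case $s<1$

Let $Y=\mathbb R$, $G(\phi):=\|\mathcal K(\bar\phi)\|_1^s$, $\hat\phi=0$ and $y^\delta=\delta$. The map $\phi\mapsto\mathcal K(\bar\phi)$ is Lipschitz on $L_1$, so $G$ has order $s$ on every $L_p$. It vanishes on binary functions, whence $M=\delta^2$. For a constant $\tau\downarrow0$,

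$$\mathcal F_\alpha(\tau)=\delta^2-2\delta\big(\tau(1-\tau)|\Omega|\big)^s+O(\tau^{2s}),\qquad\|\mathcal K(\tau)\|_q\le C\tau .$$

Thus (14) holds with $\phi_n=1/n$. For $p=1$, $q=2$ and $I=\mathbb R$, all hypotheses of [1, theorem 1] are satisfied, and its assertion (i) fails.

### 4.2. The case $1\le s\le2$, $p\ge sq$

We construct a shape with features of critical size at every scale. A function that damps $n$ scales at once gains total variation of order $n$, at a cost of order only $n^{1/q}$.

*The shape.* For $k\ge k_0$, let $E_k$ be a union of $N_k$ balls of radius $\varrho_k$, where

$$\varrho_k:=2^{-k(q-1)},\qquad N_k:=\lceil2^{-k}\varrho_k^{1-d}\rceil .$$

For large $k_0$ the balls can be placed so that their doubles, over all $k$, are pairwise disjoint and lie in a fixed cube compactly contained in $\Omega$. Indeed, a slab of this cube of thickness $5\varrho_k$ holds at least $C^{-1}\varrho_k^{1-d}$ doubled balls, and $\sum\varrho_k<\infty$.

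Since $(q-1)(d-1)\ge1$, we have $2^{-k}\varrho_k^{1-d}\ge1$. Therefore

$$\operatorname{Per}(E_k)\asymp2^{-k},\qquad|E_k|\asymp2^{-kq}.$$

Put $\hat\phi:=\sum_k\chi_{E_k}$.

For $n\ge k_0$, choose a smooth vector field $\xi_n$ supported in the doubled balls with $k\le n$ and equal to the outer normal on $\partial E_k$ for $k\le n$. By scaling, we can arrange $|\xi_n|\le1$ and $|\operatorname{div}\xi_n|\le C/\varrho_n$. Testing with these fields, together with the triangle inequality, shows that

$$\Big|\sum_k\theta_k\chi_{E_k}\Big|_{\mathtt{BV}}=\sum_k\theta_k\operatorname{Per}(E_k)\qquad(0\le\theta_k\le1). \tag{15}$$

Let $\psi$ be binary, with $V:=\|\psi-\hat\phi\|_1>0$. Then

$$|\psi|_{\mathtt{BV}}\ge\int_\Omega\psi\operatorname{div}\xi_n\ge\sum_{k\le n}\operatorname{Per}(E_k)-\frac{CV}{\varrho_n}\ge|\hat\phi|_{\mathtt{BV}}-C\big(2^{-n}+V2^{n(q-1)}\big).$$

As $V\le|\Omega|$, we can choose $n\ge k_0$ with $2^{-n}\asymp V^{1/q}$. Also $\|\hat\phi\|_4^4-\|\psi\|_4^4\le V$. Hence there is a constant $C_1$ such that

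$$\mathcal R(\hat\phi)-\mathcal R(\psi)\le C_1V^{1/q}\qquad\text{for all binary }\psi. \tag{16}$$

*The operator.* Let $Y=\mathbb R$, $y^\delta=-\delta$ and

$$G(\phi):=C_1\|\phi-\hat\phi\|_{r}^s,\qquad r:=sq\le p.$$

For $s=1$ this map is Lipschitz. For $1<s\le2$, the derivative of $x\mapsto\|x\|_r^s$ is $s\|x\|_r^{s-1}j(x/\|x\|_r)$, where $j(x)=|x|^{r-2}x\in L_{r'}$, and it vanishes at $x=0$. Since $r\ge2$, Hölder's inequality shows that $j$ is Lipschitz on the unit sphere of $L_r$. By homogeneity the derivative is $(s-1)$-Hölder continuous. So $G$ has order $s$ on $L_r$, and hence on $L_p$.

For binary $\psi$ we have $J(\psi)\ge\delta^2+2\delta C_1V^{1/q}$. By (16) and $\alpha\le\delta$, it follows that $M=\delta^2+\alpha\mathcal R(\hat\phi)$.

*The competitors.* For $n>k_0$ put

$$f_n:=\sum_{k=k_0}^n2^{k-n}\chi_{E_k},\qquad\phi_n:=\hat\phi-f_n .$$

Then $0\le\phi_n\le1$, $|\mathcal K(\phi_n)|\le f_n$ and $f_n^s\le f_n$. Consequently

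$$\|\mathcal K(\phi_n)\|_q+G(\phi_n)\le C\|f_n\|_q\le Cn^{1/q}2^{-n}.$$

On the other hand, (15) gives $\mathcal R(\hat\phi)-\mathcal R(\phi_n)\ge C^{-1}(n-k_0)2^{-n}$. Thus

$$M-\mathcal F_\alpha(\phi_n)\ge2^{-n}\big(C^{-1}\alpha(n-k_0)-C(1+\delta)n^{1/q}\big),$$

and (14) follows because $q>1$.

*Proof of theorem 1(iii).* Let $Y=L_q(\Omega)\times\mathbb R$ with norm $\|f\|_q+|t|$. Take $G(\phi):=(C_1(\phi-\hat\phi),0)$ and $y^\delta:=(0,-\delta)$. This affine map is continuous on $L_p$ for $p\ge q$, and it produces the same functional $J$ as the example above with $s=1$.

### 4.3. The case $p>2q$

Fix $\gamma$ with $2/p<\gamma<1/q$. Choose disjoint open cubes $S_k\subset\subset\Omega$, $k\ge k_0$, of volume $\omega_k=2^{-k}$. Divide $S_k$ into congruent cubes $S_{kj}$ of side at most $\omega_k$, and let $x_{kj}(\phi)$ be the mean of $\phi$ over $S_{kj}$. Define

$$G(\phi):=\Big(\big(\omega_k^{\gamma-1}|S_{kj}|\big)^{1/2}x_{kj}(\phi)\Big)_{k,j}\in Y:=\ell_2 .$$

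By the Jensen and Hölder inequalities, the $k$th block has squared norm at most $\omega_k^{\gamma-2/p}\|\phi\|_p^2$. These bounds are summable, so $G$ is a compact linear operator on $L_p$.

Let $\hat\phi=0$ and $y^\delta:=G(\frac12\sum_{k\ge l}\chi_{S_k})$. Then $\|y^\delta\|_Y^2=\frac14\sum_{k\ge l}\omega_k^\gamma\le\delta^2$ for large $l$. For binary $\psi$, with $x_{kj}=x_{kj}(\psi)$, the Poincaré inequality gives

$$2|S_{kj}|\,x_{kj}(1-x_{kj})=\int_{S_{kj}}|\psi-x_{kj}|\le C\omega_k|D\psi|(S_{kj}).$$

It follows that

$$J(\psi)-\|y^\delta\|_Y^2\ge-\sum_{k\ge l}\omega_k^{\gamma-1}\sum_j|S_{kj}|\,x_{kj}(1-x_{kj})\ge-C\omega_l^\gamma|\psi|_{\mathtt{BV}} .$$

Enlarge $l$ so that $C\omega_l^\gamma\le\alpha b$. Then $M=\|y^\delta\|_Y^2$.

For $n\ge l$ put $\phi_n:=\frac12\chi_{S_n}$. Then $J(\phi_n)=M-\omega_n^\gamma/4$. Since $(d-1)/d\ge1/q$, we also have $\mathcal R(\phi_n)+\|\mathcal K(\phi_n)\|_q\le C\omega_n^{1/q}$. As $\gamma<1/q$, (14) holds.

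### 4.4. The free case with $p>q$

Fix $\gamma$ with $1/p<\gamma<1/q$, a point $x_0\in\Omega$, and $\tau>0$ with $-\tau\in I$. Let $Y=\mathbb R$, $\hat\phi=0$, $y^\delta=-\delta$ and

$$G(\phi):=\int_\Omega|x-x_0|^{-d(1-\gamma)}\phi(x)\,dx .$$

The kernel belongs to $L_{p'}$, so $G$ is a bounded linear functional on $L_p$. It is nonnegative on binary functions, whence $M=\delta^2$.

Let $\phi_n$ equal $-\tau$ on the ball of volume $\omega_n=2^{-n}$ centred at $x_0$, and zero elsewhere. For large $n$ we have $G(\phi_n)=-C_2\omega_n^\gamma$ with a constant $C_2>0$. Hence

$$J(\phi_n)=\delta^2-2\delta C_2\omega_n^\gamma+O(\omega_n^{2\gamma}),\qquad\mathcal R(\phi_n)+\|\mathcal K(\phi_n)\|_q\le C\omega_n^{1/q}.$$

This gives (14) and completes the proof of theorem 1. □

**Remark 3.** The failure of [1, theorem 1(i)] is not caused by the non-uniqueness in section 4.1. Take the example of section 4.2 with $s=1$ and $q=2$, and use $G(\phi)=C_1\|\bar\phi-\hat\phi\|_2$. This map is $\frac12$-Hölder continuous on $L_1$, and $\hat\phi$ is its only binary solution. The computation leading to (14) is unchanged.

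**Remark 4.** Higher-order constraints $\mathcal K(\phi)^n=0$, $n\ge2$, such as the double wells in [1, remark 2], can fail to be exact in the simplest situation. Take $G(\phi)=\int_\Omega\phi$, $y=0$, $y^\delta=\delta>0$ and $\alpha\ge2\delta$. A binary function with integral $V$ has $\mathcal F_\alpha\ge\delta^2+(\alpha-2\delta)V$, so $M=\delta^2$. A small constant $\tau>0$ lowers this value by $2\delta|\Omega|\tau+O(\tau^2)$, while the constraint terms are $O(\tau^n)$.

## 5. Application to diffuse optical tomography

Let $d\in\{2,3\}$, and let $w$ be the weak solution of

$$-\nabla\cdot(a\nabla w)+a_0w=0\ \text{ in }\Omega,\qquad a\,\partial_\nu w=g\ \text{ on }\partial\Omega. \tag{17}$$

For inputs $g_1,\dots,g_\ell\in L_2(\partial\Omega)$, let $F(a,a_0)\in Y:=L_2(\partial\Omega)^\ell$ collect the traces of the solutions.

As in [1, appendix A], each unknown coefficient has its own pair $(\phi_i,c_i)$, and the Lagrangian is

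$$\|F(a,a_0)-y^\delta\|_Y^2+\sum_i\big[\alpha\mathcal R(\phi_i,c_i)+\langle\lambda_i,\mathcal K(\phi_i)\rangle+\mu_i\|\mathcal K(\phi_i)\|_q\big].$$

We assume that $y$ is generated by binary pairs. We also assume that all coefficients that can occur take values in a fixed interval $[\underline a,\overline a]$, with $0<\underline a<\overline a$. In the box case this only restricts the level values and any known coefficient.

**Theorem 7.** *Suppose that one of the following holds:*

*(a) the coefficient $a$ is known;*

*(b) $q>q_0$, where $q_0<\infty$ depends only on $\Omega$, $\underline a$ and $\overline a$;*

*(c) $\Omega=(0,1)^2$, the inputs are bounded, and $q^2>\overline a/\underline a$.*

*Then there is $C$, independent of $\alpha$, $\delta$ and $y^\delta$, such that the Lagrangian has the same infimum and the same minimizers as the constrained problem whenever*

$$\mu_i>\|\lambda_i\|_{q'}+C\big(\alpha+\delta^2+\sqrt{\alpha+\delta^2}\,\big)\qquad\text{for each }i.$$

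**Proof.** We first show that $F$ is Lipschitz in the $L_p$ norm for some $p<q$. The use of higher integrability for continuity estimates of this kind is known; see [2].

Let $w$ and $\tilde w$ solve (17) with the same input and with coefficients $(a,a_0)$ and $(\tilde a,\tilde a_0)$. Let $\tilde v$ solve it with coefficients $(\tilde a,\tilde a_0)$ and an input $f$ of unit norm in $L_2(\partial\Omega)$. The weak formulations give

$$\int_{\partial\Omega}f(w-\tilde w)=\int_\Omega(\tilde a-a)\nabla w\cdot\nabla\tilde v+\int_\Omega(\tilde a_0-a_0)w\tilde v .$$

Since $H^1(\Omega)\subset L_6(\Omega)$, the last term is bounded by $C\|\tilde a_0-a_0\|_{3/2}$. This settles case (a). The first term on the right is bounded by

$$\|\tilde a-a\|_p\|\nabla w\|_{r_1}\|\nabla\tilde v\|_{r_2},\qquad\frac1p=1-\frac1{r_1}-\frac1{r_2}. \tag{18}$$

For (b) we use Gröger's theorem [13]. It provides $r_0>2$, depending only on $\Omega$, $\underline a$ and $\overline a$, such that the solution operator of the Neumann problem is bounded from $W^{1,r'}(\Omega)^*$ to $W^{1,r}(\Omega)$ for $2\le r\le r_0$, uniformly in the coefficients. By the trace theorem, $L_2(\partial\Omega)\subset W^{1,r'}(\Omega)^*$ for $r\le2d/(d-1)$. Take $r_1=r_2=\min\{r_0,2d/(d-1)\}$, and let $q_0$ be the resulting $p$.

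For (c) put $\Lambda:=(\overline a/\underline a)^{1/2}$ and $r_*:=2\Lambda/(\Lambda-1)$. Bounded inputs belong to $W^{1,r'}(\Omega)^*$ for every finite $r\ge2$. By proposition A.1 we may therefore use any $r_1,r_2\in(2,r_*)$ with $r_2\le4$ in (18).

- If $\Lambda\ge2$, then $r_*\le4$. Letting $r_1=r_2\uparrow r_*$ gives $p\downarrow\Lambda<q$.
- If $\Lambda<2$, then $r_*>4$. The choice $r_2=4<r_1<r_*$ gives $p<2\le q$.

In every case, after replacing $p$ by $\max\{p,3/2\}$, the operator $F$ is Lipschitz in $L_p$ with $p<q$.

Now apply proposition 3 with $s=\sigma=1$ to one coefficient at a time, keeping the other fixed. The constant $C_0$ does not depend on the fixed coefficient, and the regularization and penalty terms belonging to that coefficient are nonnegative. Take $m=C(\alpha+\delta^2)\ge M$ and $\bar\mu=C_0(\alpha+m+\sqrt m)$. If $\mathcal F_\alpha+\bar\mu\sum_i\|\mathcal K(\phi_i)\|_q$ were smaller than $M$ somewhere, at most two thresholdings would give binary coefficients with value smaller than $M$. This is impossible, and we conclude as in the proof of theorem 1(i). □

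In case (c), the original choice $q=2$ is exact when $\overline a/\underline a<4$. The experiments in [1] use the unit square, bounded inputs and the values 1 and 10. For them, the box constraint with $q=4$ gives an exact Lagrangian for the simultaneous identification of both coefficients.

## 6. Conclusions

Continuity of the forward operator closes the duality gap of the PCLS Lagrangian when $p\le2q$, and under (13) it yields a regularization method. It does not yield an exact multiplier. For Hilbert space valued operators of order $s$ on $L_p$, exactness is guaranteed precisely under (4), including all endpoint cases. For operators of order $s>2$, the constraint $0\le\phi\le1$ doubles the largest admissible exponent $p$.

The necessity of (4) refers to classes of operators, and an individual operator may be exact outside this range. In particular, we do not decide whether $q=2$ is exact for the diffusion coefficient in DOT at contrast 4 or more. All our results concern global, or approximately global, minimizers.

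## Appendix A. A gradient estimate on the square

We use the following theorem of Astala, Iwaniec and Saksman [5]; see also [4, chapter 14]. Let $0<k<1$ and $1+k<r<1+1/k$, and let $\zeta$ be measurable with $|\zeta|\le k$. Then every $f:\mathbb C\to\mathbb C$ with $\nabla f\in L_r(\mathbb C)$ satisfies

$$\|\nabla f\|_{L_r(\mathbb C)}\le C(k,r)\,\|f_{\bar z}-\zeta f_z\|_{L_r(\mathbb C)} . \tag{A.1}$$

The reduction of a conductivity equation to this form is classical [4]. We give it here to account for the boundary condition.

**Proposition A.1.** *Let $\Omega=(0,1)^2$, $\Lambda=(\overline a/\underline a)^{1/2}$ and $2<r<2\Lambda/(\Lambda-1)$. If $\underline a\le a,a_0\le\overline a$, the solution of (17) satisfies $\|\nabla w\|_r\le C\|g\|_*$. Here $\|\cdot\|_*$ is the norm of $W^{1,r'}(\Omega)^*$, and $C$ depends only on $r$, $\underline a$ and $\overline a$.*

**Proof.** It suffices to treat smooth $a$. Indeed, if $a$ is approximated almost everywhere by smooth coefficients with the same bounds, the solutions converge in $H^1$, and the estimate passes to the limit.

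The energy estimate gives $\|w\|_{H^1}\le C\|g\|_*$. Hence $v\mapsto\int_\Omega a\nabla w\cdot\nabla v$ has norm at most $C\|g\|_*$ on $W^{1,r'}(\Omega)$. Extend $a$ and $w$ to the plane by even reflections. Let $\eta$ be a smooth cutoff, equal to 1 on $\Omega$ and supported in a disc $B$, and put $W:=\eta w$. Then

$$\int a\nabla W\cdot\nabla v=\int a\nabla w\cdot\nabla(\eta v)+\int aw\nabla\eta\cdot\nabla v-\int av\nabla w\cdot\nabla\eta .$$

The right side is at most $C\|g\|_*\|v\|_{W^{1,r'}(B)}$. For the first term this follows by summing over the reflected squares. For the others we use $H^1\subset L_r$ and $W^{1,r'}\subset L_2$.

The left side vanishes for constant $v$. The Poincaré inequality and the Hahn–Banach theorem therefore give a field $H$, vanishing outside $B$, with

$$\operatorname{div}(a\nabla W-H)=0\ \text{ in }\mathbb R^2,\qquad\|H\|_{L_r}\le C\|g\|_* .$$

Since the extended $a$ is Lipschitz, interior regularity gives $\nabla W\in L_r(\mathbb R^2)$.

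Divide $a$ and $H$ by $(\underline a\,\overline a)^{1/2}$, so that $\Lambda^{-1}\le a\le\Lambda$. Write $a\nabla W-H=(\partial_2V,-\partial_1V)$ and put $f:=W+iV$. Then $\nabla f\in L_r(\mathbb C)$, and a direct computation gives

$$f_{\bar z}-\frac{1-a}{1+a}\,\overline{f_z}=\frac{H_1+iH_2}{1+a}.$$

The left side has the form $f_{\bar z}-\zeta f_z$ with $|\zeta|\le k:=(\Lambda-1)/(\Lambda+1)$. Since $1+1/k=2\Lambda/(\Lambda-1)$, the assertion follows from (A.1). □
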